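# Neutral, Consistent and Continuous Orderings of Rankings Are Likelihood Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noise model determines which ranking is most likely to be correct, and it also orders all the other rankings by likelihood. Conitzer, Rognlie and Xia conjectured that neutrality, consistency and continuity characterize the neutral preference functions that are maximum likelihood estimators (MLEs). We prove that these three axioms give an exact characterization when they are imposed on the whole ordering of rankings. Hence a preference function is a neutral MLE if and only if it selects the top of such an ordering. No richness or dominance assumption is needed.

The theorem holds for any finite set of ballots and any finite set of outcomes on which the permutations of the alternatives act transitively. More generally, among the finite symmetry groups generated by involutions, it holds exactly for those with no dihedral quotient of order at least eight. Without continuity, the top of the ordering agrees with a lexicographic scoring function outside finitely many hyperplanes. For profiles with real weights, we also give a characterization that mentions only winning rankings, using one further axiom about $3m$ districts, where $m$ is the number of alternatives.

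## 1 Introduction

There are two standard ways to justify a method for aggregating rankings. One is to show that it satisfies reasonable axioms. The other is to treat the votes as independent noisy observations of a correct ranking, and to show that the method returns the maximum likelihood estimate. The second approach goes back to Condorcet (see Young [18]). Conitzer and Sandholm [3] determined for many common rules whether some noise model justifies them. This leads to a general question: *which axioms say exactly that such a noise model exists?*

Conitzer, Rognlie and Xia [2] showed that the neutral MLEs are the neutral *simple ranking scoring functions* (SRSFs). These are consistent: if two electorates have winning rankings in common, then those are the winners for the combined electorate. They are also continuous. The authors conjectured that every neutral, consistent and continuous preference function is an SRSF. They further conjectured that, without continuity, one obtains the lexicographic *extended ranking scoring functions* (ERSFs).

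When the outcomes are single alternatives, results of this kind are classical. They come in two forms. Young [17] places the axioms on the set of winning outcomes, and Smith [15] places them on an ordering of all outcomes. Myerson [10] and Pivato [11] extend Young's form to arbitrary ballots. Their scoring representations use the fact that any pair of outcomes can be renamed into any other pair, which is false for pairs of rankings. For committees, Smith's form was obtained by Skowron, Faliszewski and Slinko [14] with ranked ballots, and by Lackner and Skowron [6] with approval ballots.

For rankings, the characterizations that we know of use additional axioms to single out particular functions or subclasses [7, 8, 9]. The closest general result is that of Gilboa and Schmeidler [5]. They derive an additive representation from consistency, continuity and a *diversity* axiom, which requires every strict order of every four outcomes to occur at some profile. Diversity already fails for Condorcet's own model. There, the log-likelihoods of $abc$ and $cba$ have the same sum as those of $bac$ and $cab$, so the first two can never both exceed the last two.

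In this paper, we prove Smith's form of the first conjecture, with no additional axiom. Every neutral, consistent and continuous way of ordering the rankings orders them by likelihood (Theorem 2). This gives a necessary and sufficient condition for a preference function to be a neutral MLE. Equivalently, the function must be able to retain the three properties when some rankings are declared infeasible (Corollary 1). A short example shows that some such strengthening of the conjecture's hypothesis is necessary.

The proof uses nothing about rankings except their symmetry. It therefore also covers top-$k$ lists, cyclic orders and perfect matchings, and it recovers the scoring representations in [6, 14, 15]. Its main ingredient is a structure theorem that takes the place of diversity (Theorem 1). We then determine which other groups generated by involutions work, treat orderings without continuity, and give a second characterization that refers only to winners.

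## 2 Definitions

Let $A$ be a set of $m$ alternatives, $L(A)$ the set of its rankings, and $S_m$ its group of permutations. Votes are anonymous throughout, so a profile is a vector of vote counts.

A *preference function* (PF) $f$ maps each profile to a nonempty subset of $L(A)$. We use the properties of [2].

- $f$ is *neutral* if $f(\pi V)=\pi f(V)$ for every $\pi\in S_m$.
- $f$ is *consistent* if $f(V+V')=f(V)\cap f(V')$ whenever this intersection is nonempty.
- A consistent $f$ extends by scaling to rational profiles. It is *continuous* if the rational profiles at which any given ranking wins form a relatively closed set.

An SRSF selects the rankings $r$ that maximize $\sum_v V(v)s(v,r)$, for some real function $s$. An ERSF maximizes a finite sequence of such sums lexicographically. All noise models in this paper have positive probabilities. A neutral PF is an MLE if and only if it is an SRSF, and $s$ can then be chosen so that $s(\pi v,\pi r)=s(v,r)$ [2].

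We work in the following more general setting. A finite group $G$ acts on a finite nonempty set $B$ of *ballots*, and acts transitively on a finite set $X$ of *outcomes*. Profiles are vectors in $\mathbb N^B$. For rankings, $G=S_m$ and $B=X=L(A)$. The group acts orthogonally on $\mathbb R^B$, and $\mathrm{Fix}(g)$ denotes the subspace fixed by $g$. An *involution* is an element of order two.

**Definition 1** *An* ordering function *assigns to each profile $V$ a complete and transitive relation $\succeq_V$ on $X$. It is*

- neutral *if $x\succeq_V y$ implies $gx\succeq_{gV}gy$ for all $g\in G$;*
- consistent *if $x\succeq_V y$ and $x\succeq_{V'}y$ imply $x\succeq_{V+V'}y$, strictly if either premise is strict;*
- continuous *if, whenever $x\succ_V y$, for each $V'$ there is an $n\ge1$ with $x\succ_{nV+V'}y$.*

*Its* top *at $V$ is the set of maximal outcomes of $\succeq_V$.*

**Definition 2** *An ordering function is a* likelihood ordering *if there is a noise model $P(v\mid x)$, with $P(gv\mid gx)=P(v\mid x)$ for all $g$, such that*
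$$x\succeq_V y\iff \prod_{v\in B}P(v\mid x)^{V(v)}\ge\prod_{v\in B}P(v\mid y)^{V(v)}.$$

Taking logarithms shows that likelihood orderings are neutral, consistent and continuous.

## 3 Why we look beyond the winners

The following example shows that the three axioms do not suffice when they constrain only the winners.

**Example 1** Let $m=3$, and fix distinct irrational numbers $\alpha,\beta\in(0,1)$. Let $\sigma$ and $\tau$ be the positional scores with vectors $(1,\alpha,0)$ and $(1,\beta,0)$. Let $abc$ win when $\sigma(a)$ is maximal and $\tau(b)\ge\tau(c)$. This PF $f$ is neutral and continuous.

To check consistency, let $abc\in f(V)\cap f(V')$. Every common winner wins in $V+V'$. Conversely, let $r\in f(V+V')$ have first alternative $x$. If $x\ne a$, then $\sigma(x)=\sigma(a)$ in the sum, and hence in both $V$ and $V'$. As $\alpha$ is irrational, $x$ and $a$ have equally many first places and equally many second places in each profile. Exchanging them therefore preserves all three sets of winners, so we may assume $x=a$. If $r=acb$, then $\tau(b)=\tau(c)$ in the sum, and hence in both parts. Thus $r\in f(V)\cap f(V')$.

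Suppose $f$ were an SRSF. The scores and the defining inequalities would describe full-dimensional polyhedral cones with the same rational points, and hence the same cones. The inequalities would then define a consistent function on real profiles as well. But the differences of the $\sigma$-scores and those of the $\tau$-scores can be varied independently near the uniform profile. Choose real profiles $V,V'$ that both have $\sigma(a)=\sigma(b)>\sigma(c)$ and $\tau(b)>\tau(c)$, and that have opposite signs of $\tau(a)-\tau(c)$. Their only common winner is $abc$, yet some winner in $V+V'$ ranks $b$ first. So $f$ is not an SRSF.

## 4 Direction systems

We will see that each comparison of two outcomes is decided by a hyperplane. The difficulty is to scale the normals of these hyperplanes so that they become differences of score vectors. This section studies that problem without any symmetry.

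**Definition 3** *A* direction system *on a finite set $X$ assigns a unit vector $d(x,y)=-d(y,x)$ in a Euclidean space $E$ to each pair of distinct elements, so that for all distinct $x,y,z$,*
$$0\in\operatorname{conv}\{d(x,y),\,d(y,z),\,d(z,x)\}.\tag{1}$$
*A* placement *of $Y\subseteq X$ is a map $u:Y\to E$ such that $u_x-u_y$ is a nonnegative multiple of $d(x,y)$ for all distinct $x,y\in Y$.*

Condition (1) also appears in the study of configuration spaces [13].

An element $z$ *splits* two other elements $x,y$ if $d(x,z)\ne d(y,z)$. A set is a *module* if no outside element splits two of its elements. A system is *prime* if it has at least three elements and its only nonempty modules are the singletons and the whole set. A subset is prime if its induced system is prime.

We will use four elementary facts.

**(D1)** *If $z$ splits $x,y$, then $d(x,y)\in\operatorname{cone}\{d(x,z),d(z,y)\}$.* Indeed, a zero coefficient on $d(x,y)$ in (1) would force $d(x,z)=d(y,z)$.

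**(D2)** *Suppose $u_x,u_y,u_z$ are not collinear, and each side of their triangle is parallel to the corresponding direction. If one side is correctly oriented, then all three are.* This follows from (1), because the linear dependence among the sides is unique up to scaling.

**(D3)** *The level sets of a placement of $Y$ are modules of $Y$.* In particular, a nonconstant placement of a prime set is injective.

**(D4)** *The directions of a prime set are not all parallel.* Otherwise (1) would give a linear order, whose first two elements form a module.

We also need the following result. It holds for arbitrary labelings of ordered pairs, which are called 2-structures; prime ones are called primitive.

**Proposition 1 (Ehrenfeucht and Rozenberg [4])** *A prime set $X$ has a prime subset of size three or four. Every prime proper subset $Q$ of $X$ is contained in a prime subset $Q'$ with $1\le|Q'\setminus Q|\le2$.*

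The next lemma uses the classical incidence argument behind Desargues' theorem in space.

**Lemma 1** *Let $X$ be prime. If some subset has a placement whose image has affine dimension at least three, then $X$ has an injective placement.*

**Proof:** Extend the given placement to a placement $u$ of a maximal set $Y$. Let $w\notin Y$, and consider the lines $\ell_y=u_y+\mathbb R\,d(w,y)$ for $y\in Y$. By (1), any two of them are coplanar, so they meet in projective space. They do not all lie in one plane.

Such lines have a common point. To see this, take two distinct lines, meeting at $p$ and spanning a plane. Every line outside that plane meets both, so it passes through $p$. Every line inside the plane meets a line outside it, so it also passes through $p$.

Suppose $p$ is a finite point, and put $u_w=p$. For each $y$ with $u_y\ne p$, choose $y'\in Y$ so that $p,u_y,u_{y'}$ are not collinear. By (D2), $p-u_y$ is a positive multiple of $d(w,y)$. We have extended the placement, contrary to maximality.

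So $p$ is at infinity, and $d(w,y)=\pm e$ for a fixed unit vector $e$. If $y$ and $y'$ have opposite signs, then (D1) makes $u_y-u_{y'}$ a multiple of $e$. If both signs occurred, $u(Y)$ would therefore lie on a line. Hence $w$ splits no pair in $Y$.

Thus $Y$ is a module, so $Y=X$. The placement is injective by (D3). ∎

**Theorem 1** *A prime direction system either has an injective placement, or has all its directions in a two-dimensional subspace.*

**Proof:** By Lemma 1, we may assume that no subset has a placement of dimension at least three. Call a set *flat* if its directions lie in a two-dimensional subspace. We show that $X$ is flat.

*There is a flat prime subset.* Every triple is flat by (1). If no triple is prime, Proposition 1 gives a prime set of size four. By (D4), it contains a triple whose directions span a plane $\Pi$. That triple has a two-element module, so we may name it $x,y,z$ with $d(x,z)=d(y,z)$. This vector is independent of $d(x,y)$.

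The fourth element $w$ must split $x,y$. Since $\{x,y,w\}$ is not prime, we may assume, after exchanging $x$ and $y$, that $d(w,y)=d(x,y)$. Then $y$ splits $w,z$, so $d(w,z)\in\Pi$ by (D1). The pair $x,w$ is not split by $y$, so it is split by $z$. Hence $d(x,w)\in\Pi$, and the set is flat.

Now let $Q$ be a maximal flat prime subset, with plane $\Pi$, and suppose that $Q\ne X$. There are two possibilities.

*Some $Q'=Q\cup\{w\}$ is prime.* Let $R=\{q\in Q:d(q,w)\notin\Pi\}$, which is nonempty by maximality. By (D1), no element of $Q\setminus R$ splits $w$ from an element of $R$. Thus $R\cup\{w\}$ is a module of $Q'$, and so $R=Q$.

For distinct $q,q'\in Q$, condition (1) gives
$$\alpha\,d(q,q')=\beta\,d(q,w)-\gamma\,d(q',w)\tag{2}$$
with nonnegative coefficients that are not all zero. Reducing modulo $\Pi$ shows that $\beta,\gamma>0$. We can therefore choose positive multiples $u_q$ of the vectors $d(q,w)$ that all have the same image modulo $\Pi$. The right side of (2) is then a positive multiple of $u_q-u_{q'}$. With $u_w=0$, we obtain a nonconstant placement of $Q'$. It is injective by (D3), so its differences span $\Pi$ and a direction outside $\Pi$. This contradicts our assumption.

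*No one-element extension of $Q$ is prime.* By Proposition 1, some $Q'=Q\cup\{w,w'\}$ is prime. A nontrivial module of $Q\cup\{w\}$ meets $Q$ in one element or in all of $Q$. In the first case, some $\{q,w\}$ is a module of $Q\cup\{w\}$, and we call $w$ a *twin* of $q$. In the second case, $d(w,q)$ is the same for all $q\in Q$, and we call $w$ *remote*. The same alternatives hold for $w'$.

Since $Q'$ is prime, $w$ and $w'$ are not both remote and are not twins of the same element. Two cases remain.

1. *$w$ and $w'$ are twins of distinct elements $q$ and $q'$.* Some element of $Q$ splits $q,q'$. It also splits $w,w'$, so $d(w,w')\in\Pi$. The pair $q,w$ must be split by $w'$, so $d(q,w)\in\Pi$. Likewise $d(q',w')\in\Pi$. All other directions in $Q'$ already occur in $Q$.

2. *$w$ is remote and $w'$ is a twin of $q$.* Put $e=d(w,q)$. The pair $q,w'$ must be split by $w$, so $d(w,w')\ne e$. Since $Q\setminus\{q\}$ is not a module of $Q$, it contains $q_1,q_2$ for which the vectors $e_i=d(q_i,q)=d(q_i,w')\in\Pi$ are distinct. Whenever $e\ne-e_i$, fact (D1) gives $d(w,w')\in\operatorname{cone}\{e,e_i\}$.

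   If $e\notin\Pi$, this holds for both $i$. The two cones meet only in the ray of $e$, contradicting $d(w,w')\ne e$. So $e\in\Pi$. At least one $i$ has $e\ne-e_i$, so $d(w,w')\in\Pi$. Finally, $d(q,w')\in\Pi$ by (D1).

In both cases $Q'$ is flat, contrary to maximality. Hence $Q=X$. ∎

## 5 Axiomatic characterization of likelihood orderings

Theorem 1 leaves two obstacles to a scoring representation: nontrivial modules and flat systems. We now use neutrality to deal with both.

Fix a neutral and consistent ordering function. Being tied at every profile is a $G$-invariant equivalence relation on $X$. We identify equivalent outcomes. Any scores that we construct lift back to the original outcomes.

Let $U$ contain each ballot once. The ordering $\succeq_U$ is invariant under a transitive group, so it is total indifference. By consistency, adding $U$ to a profile changes nothing. We can therefore extend the ordering function to $\mathbb Z^B$ by adding multiples of $U$. This preserves each of the three axioms.

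The first lemma is the usual separation argument [5, 17].

**Lemma 2** *There is a direction system on $X$ in $\mathbb R^B$, with $d(gx,gy)=g\,d(x,y)$, such that $d(x,y)\cdot V>0$ implies $x\succ_Vy$. If the ordering function is continuous, then*
$$x\succeq_Vy\iff d(x,y)\cdot V\ge0.\tag{3}$$

**Proof:** Consistency lets us extend the ordering function to $\mathbb Q^B$ by positive scaling. Since $\succeq_0$ is total indifference, $\succeq_{-V}$ is the reverse of $\succeq_V$.

For $x\ne y$, the set $K=\{V\in\mathbb Q^B:x\succeq_Vy\}$ is thus a rational convex cone with $K\cup-K=\mathbb Q^B$. It is proper, because $x$ and $y$ are not always tied. It is not dense in $\mathbb R^B$, since otherwise every rational point would lie in a simplex with vertices in $K$. Its closure is therefore a half-space. Let $d(x,y)$ be the inner unit normal. The asserted implication, antisymmetry and equivariance follow.

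If (1) failed, some rational $V$ would have positive inner product with all three vectors. This would give a strict cycle in $\succeq_V$.

Finally, suppose $x\succ_Vy$ and $d(x,y)\cdot V=0$. Choose $V'$ with $d(x,y)\cdot V'<0$. Then $y\succ_{nV+V'}x$ for all $n$, so continuity fails. This proves (3). ∎

We record one consequence.

**(D5)** *If $gx\ne x$, then $g$ does not fix $d(x,gx)$.* Otherwise all the vectors $d(g^ix,g^{i+1}x)$ would be equal, and some profile would have a strict cycle.

The direction from one module to a disjoint module is constant. So a partition into modules has a *quotient* direction system on its blocks.

**Lemma 3** *Let a finite group $G$ act transitively on $X$, where $|X|\ge2$, and orthogonally on $E$. Every equivariant direction system on $X$ has a $G$-invariant partition into modules whose quotient has two elements or is prime.*

**Proof:** Among the invariant partitions into at least two modules, take one with the fewest blocks. Replace $X$ by its quotient. Modules of the quotient lift to modules, so there is now no such partition with fewer than $|X|$ blocks.

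Suppose $|X|\ge3$ and $X$ is not prime. Let $M$ be a maximal proper module with $|M|\ge2$. Its translates do not partition $X$, so some translate $M'\ne M$ meets $M$. The union of intersecting modules is a module, and hence $M\cup M'=X$.

Fix $y_0\in M\setminus M'$. For $y\in M$ and $z\notin M$, we have $d(y,z)=d(y_0,z)$. This is independent of $z$, because $z\in M'$. Call this vector $e$. In particular, $X\setminus M$ is also a module.

For each $g$, some pair of elements is separated both by $M$ and by $gM$. Hence $ge=\pm e$. If $ge=e$, then $gM=M$: otherwise $y\in M\setminus gM$ and $z\in gM\setminus M$ would give $d(y,z)=d(z,y)=e$.

So the stabilizer of $e$ is a normal subgroup of index at most two that preserves $M$. Its orbits must be $M$ and $X\setminus M$. They form an invariant partition into two modules, a contradiction. ∎

**Lemma 4** *Suppose that $G$ is generated by involutions and that the ordering function is continuous. Then every invariant partition of $X$ into at least two modules consists of singletons.*

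**Proof:** Let $Y$ be a block and $H\ne G$ its stabilizer, which is transitive on $Y$. Define
$$N=\bigcap_{g\notin H}\mathrm{Fix}(g)^\perp.$$

We first show that $d(x,y)\in N$ for distinct $x,y\in Y$. Let $g\notin H$, and let $V$ be an integer vector fixed by $g$. As $g$ has finite order and preserves $\succeq_V$, we have $x\sim_Vgx$. Since $gx\notin Y$, we have $d(y,gx)=d(x,gx)$, so $y\sim_Vgx$ by (3). Thus $x\sim_Vy$, which means $d(x,y)\cdot V=0$. Such vectors $V$ span $\mathrm{Fix}(g)$, so the claim follows.

The space $N$ is $H$-invariant. Every involution outside $H$ acts on $N$ as $-1$, and at least one such involution $t$ exists. No $h\in H$ sends a nonzero $e\in N$ to $-e$. If it did, $e$ would be fixed by $th\notin H$, and so would be orthogonal to itself.

It follows that the involutions in $H$ act trivially on $N$. Since involutions generate $G$, every element of $G$ acts on $N$ as $1$ or $-1$. By the previous paragraph, all of $H$ acts trivially on $N$. Now (D5) shows that $H$ fixes every element of $Y$. Hence $|Y|=1$. ∎

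We can now prove the main result.

**Theorem 2** *Let $G$ be a finite group generated by involutions. The following are equivalent.*

*(a) $G$ has no dihedral quotient of order at least eight.*

*(b) For every finite $G$-set of ballots and every transitive $G$-set of outcomes, the neutral, consistent and continuous ordering functions are exactly the likelihood orderings.*

*In particular, (b) holds for $G=S_m$, for every $m$.*

**Proof:** Assume (a), and consider an ordering function with the three properties. We first find an injective placement of its direction system. This is immediate if $|X|\le2$. Otherwise $X$ is prime, by Lemmas 3 and 4. By Theorem 1 and (D4), it remains to treat the case where the directions span a plane $\Pi$.

This plane is $G$-invariant. By (D5), elements that act trivially on $\Pi$ act trivially on $X$. So we may replace $G$ by its image in the orthogonal group of $\Pi$. The image is generated by involutions and has order at least three, so it is dihedral of order $2n$. By (a), $n=2$ or $n=3$.

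Let $c$ be a rotation of order $n$. It fixes no outcome. Indeed, $\langle c\rangle$ is normal, so it would otherwise fix all outcomes, and we would have $|X|\le2$. Define the equivariant map
$$u_x=\sum_{i=1}^{n-1}d(x,c^ix).$$
Using $1+c+\dots+c^{n-1}=0$ on $\Pi$, we get $u_x-u_{cx}=n\,d(x,cx)$. This handles pairs in the same $\langle c\rangle$-orbit.

Every other pair has the form $x,tx$, where $t$ is a reflection. Both $u_x-u_{tx}$ and $d(x,tx)$ are reversed by $t$, so the first is a multiple of the second. We check that the multiple is nonnegative.

- If $n=3$, the orbit of $tx$ is placed on a nondegenerate triangle. When $u_x\ne u_{tx}$, some vertex of this triangle lies off the line through these two points, and (D2) applies.
- If $n=2$, the vectors $d(x,tx)$ and $d(tx,cx)$ are reversed by $t$ and by $ct$ respectively, so they are perpendicular. By (D1), $u_x=\alpha\,d(x,tx)+\beta\,d(tx,cx)$ with $\alpha,\beta\ge0$. Hence $u_x-u_{tx}=2\alpha\,d(x,tx)$.

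Thus $u$ is a nonconstant placement, and it is injective by (D3).

In all cases we now have an injective placement $u$. Replace $u_x$ by $\sum_g g^{-1}u_{gx}$. The result is an injective placement that is also equivariant. By (3), $x\succeq_Vy$ if and only if $u_x\cdot V\ge u_y\cdot V$. As in [2], let $P(v\mid x)$ be proportional to $\exp(u_x(v))$. By transitivity of the action, the normalizing constant does not depend on $x$. This proves (b).

Conversely, suppose $G$ has a dihedral quotient $D$ of order $2n\ge8$. Let $B=X=D$, and embed the standard plane representation $\Pi$ of $D$ in $\mathbb R^B$. Place $X$ equivariantly on an orbit of $2n$ distinct points of $\Pi$, and take the resulting directions. No three of these points are collinear, so in (1) the origin is always interior to a triangle in $\Pi$.

Let $c$ be a rotation of order $n$, and fix $x_0\in X$. The unordered pair $\{x_0,cx_0\}$ has trivial stabilizer. We may thus rotate $d(x_0,cx_0)$ slightly within $\Pi$ and transport this change by $D$. The origin remains interior to all the triangles. Consequently (3) still defines a neutral, consistent and continuous ordering function. Since $n\ge4$, the direction $d(x_0,c^2x_0)$ has not changed.

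For a likelihood ordering, the log-likelihood vectors form an equivariant injective placement $u$, and
$$u_{x_0}-u_{c^2x_0}=(1+c)(u_{x_0}-u_{cx_0}).$$
The map $1+c$ is invertible on $\Pi$, so $d(x_0,c^2x_0)$ determines $d(x_0,cx_0)$. The original directions satisfy this relation, so the perturbed ones do not. Hence (b) fails.

Finally, $S_m$ is generated by transpositions. It is not dihedral for $m\ge4$, and its proper quotients have order at most six. So it satisfies (a). ∎

For PFs, the theorem can be restated in terms of feasibility constraints. A *constrained extension* of $f$ selects a nonempty set $f_Y(V)\subseteq Y$ for every nonempty $Y\subseteq L(A)$. We require that $f_{L(A)}=f$, and that $f_Z(V)=f_Y(V)\cap Z$ whenever $Z\subseteq Y$ and this intersection is nonempty. The extension is neutral if $f_{\pi Y}(\pi V)=\pi f_Y(V)$. It is consistent, or continuous, if every $f_Y$ is.

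**Corollary 1** *For a PF $f$ on any number of alternatives, the following are equivalent.*

*(a) $f$ is a neutral MLE, or equivalently a neutral SRSF.*

*(b) $f$ has a neutral, consistent and continuous constrained extension.*

*(c) $f$ is the top of a neutral, consistent and continuous ordering function on $L(A)$.*

**Proof:** Given (a), maximizing a neutral score over $Y$ gives (b).

Given (b), define $x\succeq_Vy$ to mean $x\in f_{\{x,y\}}(V)$. The requirement on $f_Z$ is Arrow's choice axiom. It implies that $\succeq_V$ is a weak order whose maximal elements in $Y$ form $f_Y(V)$ [1]. Neutrality and consistency of the ordering follow from those of the two-element choices. If $y\succeq_{nV+V'}x$ for all $n$, then continuity of $f_{\{x,y\}}$ along $V+V'/n$ gives $y\succeq_Vx$. This proves (c).

Theorem 2 shows that (c) implies (a). ∎

Other choices of $B$ and $X$ give the earlier scoring representations. With ranked ballots and $X=A$, a neutral score depends only on position, as in [15]. With committees of a fixed size, it depends only on the set of positions of the members, as in [14]. With approval ballots $v$ and committees $x$, it depends only on $|v|$ and $|v\cap x|$, as in [6]. Theorem 2 also applies to the group that flips $k$ binary issues independently, and to $S_m\times S_n$ for $m,n\ge5$, which is the symmetry group of assignment problems.

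## 6 Orderings without continuity

Every ERSF with neutral scores is the top of a neutral and consistent ordering function. The converse holds away from ties, and it needs no assumption on the group.

**Theorem 3** *Let a finite group act on the ballots and transitively on the outcomes. For every neutral and consistent ordering function, there is a finite sequence of neutral score functions whose lexicographic maximizers form its top at all profiles outside finitely many hyperplanes. For rankings, the top thus agrees with an ERSF outside these hyperplanes.*

**Proof:** Identify outcomes that are always tied, and apply Lemma 2. Call $V$ *generic* if it is orthogonal to no direction. By (1), the relation $d(x,y)\cdot V>0$ is then a linear order. We prove the following for every direction system that is equivariant under a transitive finite group, by induction on $|X|$:

> There are equivariant maps $u^1,\dots,u^k:X\to E$ such that, for every generic $V$, the first element of this order is the unique lexicographic maximizer of $(u^1_x\cdot V,\dots,u^k_x\cdot V)$.

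The case $|X|=1$ is trivial. Otherwise take the partition from Lemma 3. We need equivariant vectors $u^1_Y$, one for each block $Y$, such that the first block uniquely maximizes $u^1_Y\cdot V$. If the quotient has an injective placement, we average it over the group.

If it does not, then by Theorem 1 its directions span a plane $\Pi$, and there are at least three blocks. Consider the open sectors
$$\{V\in\Pi:\ d(Y,Y')\cdot V>0\text{ for all blocks }Y'\ne Y\}.$$
They are disjoint and congruent, and their closures cover $\Pi$. Their unit bisectors are therefore the vertices of a regular polygon, and these serve as the vectors $u^1_Y$.

Give each outcome the vector of its block. Now fix one block $Y$, and apply the induction hypothesis to $Y$ and its stabilizer to obtain $u^2,\dots,u^k$ on $Y$. Extend these by $u^j_{gy}=gu^j_y$, which is well defined by equivariance under the stabilizer. The first score selects the first block, and the remaining scores select its first element. ∎

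## 7 A characterization in terms of winners

Corollary 1 asks for the existence of an extension. We now give a characterization that refers only to $f$ itself. In this section, votes have arbitrary nonnegative real weights, and the axioms of Section 2 are imposed on this larger domain. We call such an $f$ a *weighted PF*.

**Definition 4** *A weighted PF satisfies* $k$-redistricting *if the following holds for all profiles $V_1,\dots,V_k$ and permutations $\pi_1,\dots,\pi_k$ with $\sum_iV_i=\sum_i\pi_iV_i$. A ranking that wins in every $V_i$ also wins in every $\pi_iV_i$.*

In words, one electorate is divided into $k$ districts in two ways, and corresponding districts differ only in the names of the alternatives. A ranking that carries every district of the first division must carry every district of the second. Empty districts are allowed.

This is a cancellation condition in the style of Scott [12]. A direct dimension count would call for about $m!$ districts. We reduce this to a linear number by using a theorem of Whiston [16]: *every inclusion-minimal generating set of $S_m$ has at most $m-1$ elements.*

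**Theorem 4** *A weighted PF is the MLE of a neutral noise model if and only if it is neutral, consistent and continuous, and satisfies $3m$-redistricting.*

**Proof:** Suppose $f$ maximizes a neutral total score $s(V,r)$. The first three properties are clear. In the situation of Definition 4, we have $\sum_is(V_i,r)=\sum_is(V_i,\pi_i^{-1}r)$. If $r$ wins in every $V_i$, each term on the left is at least the corresponding term on the right. So they are equal, and $r\in f(\pi_iV_i)$.

For the converse, extend $f$ to $W=\mathbb R^{L(A)}$ by adding multiples of the uniform profile. All four properties persist. Fix a ranking $r_0$, and let $C=\{V:r_0\in f(V)\}$. This is a closed convex cone. Its translates cover $W$, so it has nonempty interior.

*The cone $C$ is polyhedral.* Suppose $V_0$ is interior to both $C$ and $\pi C$. For $V\in C$ and small $\epsilon>0$, consistency gives $f(V_0)=f(\epsilon V)\cap f(V_0-\epsilon V)$, so $V\in\pi C$. By symmetry, $C=\pi C$. Thus $C$ can be separated by a hyperplane from each translate different from $C$. The resulting half-spaces contain $C$, and the interior of their intersection meets no other translate. So their intersection is $C$.

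Call $(1-\pi)V$, with $V\in C$, a *move*, and call it *strict* if $\pi V\notin C$. Nonnegative multiples of moves are moves. Our axiom says that no sum of at most $3m$ moves, one of them strict, is zero.

*No sum of any number of moves, one of them strict, is zero.* Let $\Sigma$ be the set of permutations $\pi$ for which $C\cap\pi^{-1}C$ has codimension at most one. A generic segment between the interiors of two translates avoids all intersections of codimension at least two. Hence $\Sigma$ generates $S_m$. By Whiston's theorem, it contains generators $\pi_1,\dots,\pi_j$ with $j\le m-1$.

Let $T_i$ be the span of $C\cap\pi_i^{-1}C$, and put
$$Z=\sum_{i=1}^j(1-\pi_i)T_i,\qquad W_0=\sum_{i=1}^j(1-\pi_i)W.$$
Then $\dim(W_0/Z)\le j$. Since the $\pi_i$ generate $S_m$, the space $W_0$ is the orthogonal complement of the $S_m$-fixed vectors. It therefore contains every move.

Each element of $T_i$ has the form $V-V'$ with $V,V'\in C\cap\pi_i^{-1}C$, and
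$$(1-\pi_i)(V-V')=(1-\pi_i)V+(1-\pi_i^{-1})(\pi_iV').$$
So every element of $Z$ is a sum of $2j$ moves.

Now suppose $e$ is a strict move and $-e$ is a sum of moves. By Carathéodory's theorem for cones, applied in $W_0/Z$, the vector $-e$ is a sum of at most $j$ moves and an element of $Z$. This gives a zero sum of at most $3j+1\le3m$ moves that includes $e$, a contradiction.

*Construction of the scores.* The cone $K=\sum_\pi(1-\pi)C$ is polyhedral. So some vector $u$ has nonnegative inner product with all of $K$, and positive inner product with all of $K\setminus(-K)$. We have just shown that strict moves lie in the latter set.

For $V\in C$, it follows that $u\cdot V\ge u\cdot\pi V$, strictly if $\pi V\notin C$. If $\pi V\in C$, the reverse inequality holds as well. Define the neutral score $s(v,\pi r_0)=u(\pi^{-1}v)$. Its maximizers are exactly $f(V)$ for $V\in C$, and hence for all $V$ by neutrality. Exponentiating and normalizing gives the noise model. ∎

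## 8 Conclusions

Neutrality, consistency and continuity characterize likelihood orderings of rankings, and of any other outcomes that the permutations of the alternatives permute transitively. A preference function is therefore a neutral MLE exactly when it can keep these properties under arbitrary feasibility constraints.

Two of our results have a narrower scope. Theorem 3 says nothing about profiles on the exceptional hyperplanes. Theorem 4 concerns real-weighted profiles, where Example 1 is no longer consistent. We do not know whether its $3m$ districts can be replaced by a constant number, or whether the redistricting axiom can be omitted on that domain.
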